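# The exact exchange rate between Top-$k$ compression and local training in decentralized learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods save communication by sending fewer messages (multiple local training) and shorter messages (compressed communication). The LoDAdaC framework of Liu et al. (2026) combines the two and reports that their savings multiply. We determine how far this goes for Top-$k$, the compressor used in its experiments.

Suppose that $k$ divides the dimension $d$ and the mixing matrix $W$ is symmetric. Then Top-$k$ with $K$ local steps and consensus step $\gamma$ amplifies disagreement, in the worst case, *exactly* as much as uncompressed communication with $Kd/k$ local steps and consensus step $\gamma d/k$. In particular, Top-$k$ gossip is stable if and only if $\gamma\lambda_{\max}(I-W)<2k/d$. This threshold is up to four times the largest that the usual contraction property can certify. Above it, LoDAdaC can diverge exponentially with any of its local optimizers. On rings and grids, it follows that no choice of $k$ improves the order of the communication volume attainable by local training alone. The key step is to show that Top-$k$ with memory becomes a first-in, first-out queue once its coordinates are sorted.

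## 1 Introduction

Agents in a decentralized network train a common model by alternating local gradient steps with messages to their neighbors. For large models, these messages often dominate the cost of training.

There are two standard remedies. *Multiple local training (MLT)* communicates once every $K$ steps. *Compressed communication (CC)* shortens each message, for example by keeping the $k$ largest of its $d$ entries. Liu et al. (2026) combine both with Adam-type updates in LoDAdaC and obtain a bound in which the two savings multiply. Their experiments use Top-$k$ and report reductions in volume of more than 99%.

Their analysis, like most in this area, uses one fact about Top-$k$: it leaves at most a fraction $1-k/d$ of the squared norm unsent. That fact is sharp for a single vector. It need not be sharp along a trajectory, because every coordinate just sent has zero error. Existing bounds therefore do not settle the following question.

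> **(Q)** *How many local steps is Top-$k$ compression worth, and can it lower the communication volume once MLT has been fully used?*

### 1.1 Contributions

We answer (Q) in the worst case. Top-$k$ is worth exactly a factor $d/k$ in the number of local steps, on every network with symmetric weights, whenever $k$ divides $d$ (Theorem 3.2). This gives the exact stability threshold and the optimal consensus step. For other $k$, the factor lies between $\lfloor d/k\rfloor$ and an explicit number $\theta\le\lceil d/k\rceil$. The upper bound also covers nonsymmetric weights (Theorem 3.1).

The main technical difficulty is that the selected coordinates depend on the trajectory and differ between agents. We remove this dependence by sorting, which yields an energy inequality for Top-$k$ with the best constant for every $k$ and $d$ (Lemma 3.1). The lower bounds come from an explicit oscillating trajectory that every local optimizer in the framework can be driven to follow (Theorem 3.3).

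As a consequence, the two savings multiply until the product $Kd/k$ reaches a limit set by the network and the target accuracy. On rings and grids, we prove upper and lower bounds on the resulting volume that match and do not depend on $k$ (Theorems 3.4 and 3.5).

### 1.2 Problem formulation and technical assumptions

There are $n\ge2$ agents, who minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\mathbb R^d .$$
We use the assumptions of Liu et al. (2026).

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(x^0)-\min f\le F_0$.

**Assumption 2.** $W$ is doubly stochastic and supported on the communication graph, and $\rho:=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$.

**Assumption 3.** The samples are independent. The gradients $g_i^t=\nabla F_i(x_i^t,\xi_i^t)$ are conditionally unbiased. Both they and $\nabla f_i$ have Euclidean norm at most $B$ and maximum norm at most $B_\infty$.

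### 1.3 Notations and definitions

Column $i$ of $X\in\mathbb R^{d\times n}$ belongs to agent $i$. We write $\bar x=X\mathbf 1/n$, $X_\perp=X(I-J)$ and $A=I-W$. If $W$ is symmetric, the eigenvalues of $A$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n<2$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|D\|_T^2=\sum_{r=0}^{T-1}\|D^r\|^2$ for a sequence. Products ($\circ$), quotients and square roots of vectors are entrywise.

The operator $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude in each column and sets the others to zero. Ties are broken arbitrarily. Write $d=Pk+\ell$ with $0\le\ell<k$, and put
$$\theta=\tfrac12\Big(P+1+\sqrt{(P-1)^2+4P\ell/k}\Big).$$
Then $d/k\le\theta\le\lceil d/k\rceil$. In particular, $\theta=P=d/k$ when $k\mid d$.

**Definition 1.1.** $\mathcal Q$ is an *$\eta$-compression operator* if $\mathbb E\|x-\mathcal Q[x]\|^2\le\eta^2\|x\|^2$ for all $x$. For Top-$k$, the best value is $\eta^2=1-k/d$.

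**Definition 1.2.** A run of $T$ rounds with $K$ local steps each is *$\epsilon$-stationary* if
$$\mathcal R:=\frac1{TK}\sum_{t=0}^{TK-1}\mathbb E\Big[\|\nabla f(\bar x^t)\|^2+\frac1n\|X_\perp^t\|^2\Big]\le\epsilon^2 .$$
Its *volume* is $Tk/d$. We do not charge Top-$k$ for sending indices.

## 2 Related work

### 2.1 Compressed gossip

The communication step of LoDAdaC is CHOCO-Gossip (Koloskova et al., 2019), whose original rate is quadratic in the spectral gap. Linear dependence on the gap was obtained by Vogels et al. (2020) for a different scheme with linear compressors, and by Zhang et al. (2021) for CHOCO-Gossip with symmetric weights. Berg Thomsen et al. (2025, 2026) give tight analyses of error feedback over classes of contractive compressors. The Top-$k$ threshold found here lies beyond what holds for the contractive class; see Table 1.

| Analysis | Compressor | Range of $\gamma$ |
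|---|---|---|
| Liu et al. (2026) | any with $\eta^2=1-k/d$ | $\gamma\le\frac{1-\rho}{100}\cdot\frac kd$ is sufficient |
| Any proof using only Definition 1.1 | any with $\eta^2=1-k/d$ | $\gamma\lambda_n\le\frac{2}{(1+\eta)^2}\cdot\frac kd$ is necessary |
| This paper | Top-$k$ | $\gamma\lambda_n<2\cdot\frac kd$ is necessary and sufficient |

*Table 1: Stable consensus steps for symmetric $W$ and $k\mid d$. The second row is proved in Appendix C.*

### 2.2 MLT+CC and lower bounds

Basu et al. (2019) and Singh et al. (2021) combine MLT with CC. Stich and Karimireddy (2020) show that delays, local steps and compression enter convergence upper bounds in the same way. This is the closest precedent for our exchange rate, which is an equality of worst cases.

The lower bounds of Huang et al. (2022) and Tyurin (2025, 2026) cover broad classes of algorithms. They use a worst-case compressor or a data-independent choice of coordinates, so they do not address Top-$k$. Known advantages of Top-$k$ over Random-$k$ typically assume a distribution on the entries (Beznosikov et al., 2023).

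### 2.3 Related techniques

Top-$k$ with memory (Stich et al., 2018) is a signed version of greedy emptying in cup games (Dietz and Sleator, 1987), where it is natural to track sorted levels. We use the classical rearrangement inequality (Hardy et al., 1952). Energy inequalities for sample-and-hold devices with bounded sampling intervals are standard in control (Mirkin, 2007; Fujioka, 2009). Top-$k$ can leave a coordinate unsent arbitrarily long. Our observation is that, when $k\mid d$, it nevertheless satisfies the inequalities of periodic sampling.

## 3 Sharp bounds for Top-$k$ with local training

### 3.1 The algorithmic framework

In LoDAdaC, agent $i$ holds a model $x_i$ and a public copy $\underline x_i$, both initially $x^0$. Starting from $m_i^{-1}=u_i^{-1}=0$, it computes
$$m_i^t=\beta_1m_i^{t-1}+(1-\beta_1)g_i^t,\qquad u_i^t=\Phi_t(g_i^0,\dots,g_i^t),\qquad x_i^{t+1/2}=x_i^t-\frac{\alpha\, m_i^t}{\sqrt{u_i^{t-1}+\delta}} .$$
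If $K$ divides $t+1$, it communicates:
$$\underline x_i^{t+1}=\underline x_i^t+\mathrm{Top}_k\big[x_i^{t+1/2}-\underline x_i^t\big],\qquad x_i^{t+1}=x_i^{t+1/2}+\gamma\Big(\sum_jW_{ji}\underline x_j^{t+1}-\underline x_i^{t+1}\Big).$$
Otherwise $x_i^{t+1}=x_i^{t+1/2}$ and the public copy is unchanged.

Here $\alpha,\delta>0$, $0\le\beta_1<1$ and $0<\gamma\le1$. A *rule* is any sequence $(\Phi_t)$ that keeps the entries of $u_i^t$ in $[0,B_u]$. This includes momentum SGD ($\Phi_t=0$), Adam, AMSGrad, Adam-mini and averaged AdaGrad. We treat $L,F_0,B,B_\infty,B_u,\delta,\beta_1$ as fixed constants and take $x^0=0$.

Let $Z^r$ be the models just before communication $r$, and let $H^r$ be the public copies just after it. Let $D^r$ be the sum of the $K$ local steps in round $r$. Then $Z^{-1}=H^{-1}=0$ and
$$Z^r=Z^{r-1}-\gamma H^{r-1}A+D^r,\qquad H^r=H^{r-1}+\mathrm{Top}_k[Z^r-H^{r-1}].\tag{1}$$
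This recursion makes sense for every $\gamma>0$. Its worst-case amplification of disagreement is
$$\Gamma_k(\gamma)=\sup\left\{\frac{\|H_\perp\|_T}{\|D\|_T}\;:\;T\ge1,\ \ D^r\mathbf 1=0\text{ for all }r,\ \ \|D\|_T>0\right\}.$$
We call (1) *stable* if $\Gamma_k(\gamma)<\infty$. The case $k=d$ is uncompressed communication, in which $H^r=Z^r$.

### 3.2 Consensus analysis

We begin with a single agent. All proofs are in the appendix.

**Lemma 3.1.** *Let $\Delta^0,\Delta^1,\ldots\in\mathbb R^d$ be arbitrary. Put $e^{-1}=0$, $q^r=\mathrm{Top}_k[e^{r-1}+\Delta^r]$ and $e^r=e^{r-1}+\Delta^r-q^r$. Then for every $T$,*
$$\|q\|_T^2+\|e^{T-1}\|^2\le\theta\,\|\Delta\|_T^2,\tag{2}$$
$$\|e\|_T\le\frac{\|\Delta\|_T}{2\sin\frac{\pi}{4\lceil d/k\rceil-2}}\le\theta\,\|\Delta\|_T.\tag{3}$$
*The constant in (2) is optimal for all $k$ and $d$. The first constant in (3) is optimal when $k\mid d$ and $k<d$.*

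For large $d/k$, the first constant in (3) is about $2d/(\pi k)$, whereas Definition 1.1 gives about $2d/k$. No way of selecting $k$ coordinates satisfies (2) with a constant below $d/k$, and Random-$k$ needs at least $2d/k-1$ (Appendix C).

For $s\ge1$, define
$$G_s(\gamma)=\frac{s}{1-\|I-J-s\gamma A\|_2}$$
if the denominator is positive, and $G_s(\gamma)=\infty$ otherwise.

**Theorem 3.1.** *Under Assumption 2, suppose $G:=G_\theta(\gamma)<\infty$. For any input to (1), put $N=\|D_\perp\|_T+3\|DJ\|_T$. Then*
$$\|H_\perp\|_T\le GN,\qquad\|Z_\perp\|_T\le3GN.$$
*If Assumption 3 also holds, every sample path of LoDAdaC satisfies*
$$\frac1{TK}\sum_{t=0}^{TK-1}\|X_\perp^t\|^2\le121\,G^2\,\frac{\alpha^2nK^2B^2}{\delta}.\tag{4}$$

The choice $\gamma=1/\theta$ requires no knowledge of the network and gives $G=\theta/(1-\rho)$. For comparison, the coefficient corresponding to $121G^2$ in Lemma 3.1 of Liu et al. is at least $4\cdot10^7(d/k)^2(1-\rho)^{-4}$.

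**Theorem 3.2.** *Let $W$ be symmetric and satisfy Assumption 2. Then $G_P(\gamma)\le\Gamma_k(\gamma)\le G_\theta(\gamma)$ for all $\gamma>0$. In particular, if $d=Pk$, then*
$$\Gamma_k(\gamma)=P\,\Gamma_d(P\gamma)=\begin{cases}\max\Big\{\dfrac1{\gamma\lambda_2},\ \dfrac{P}{2-P\gamma\lambda_n}\Big\}&\text{if }P\gamma\lambda_n<2,\\[2mm]\infty&\text{otherwise.}\end{cases}\tag{5}$$

The largest displacement in a round is proportional to $K$, and (5) gives
$$K\,\Gamma_k(\gamma)=(PK)\,\Gamma_d(P\gamma).$$
The two sides describe schemes that send the same number of coordinates per gradient step. One sends a $1/P$ fraction every $K$ steps, and the other sends everything every $PK$ steps. The step minimizing (5) is $\gamma=2/(P(\lambda_2+\lambda_n))$. Up to that step, $\Gamma_k(\gamma)=\Gamma_d(\gamma)$, so the whole cost of Top-$k$ is the restriction it places on $\gamma$.

The instability can occur in an actual optimization problem.

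**Theorem 3.3.** *Let $W$ be symmetric and satisfy Assumption 2, and suppose $P\gamma\lambda_n>2$. For every rule and all $\alpha,K$, there is an instance satisfying Assumptions 1 and 3, with all $f_i\equiv0$, on which $\|X_\perp^t\|$ grows exponentially with positive probability.*

### 3.3 Linear speedup and the limit of communication reduction

Put $\pi_i^t=(u_i^{t-1}+\delta)^{-1/2}$ and $V=\frac1n\sum_i\sum_{t=1}^{TK-1}\mathbb E\|\pi_i^t-\pi_i^{t-1}\|^2$. For momentum SGD, $V=0$. For the optimizers in Table 2 of Liu et al., their Lemma A.7 bounds $V$ independently of $T$ and $K$.

**Theorem 3.4.** *Under Assumptions 1–3, suppose that either $\Phi_t=0$ for all $t$, or $f_1=\dots=f_n$. Let $G=G_\theta(\gamma)<\infty$ and $\epsilon\le1$. With $\alpha=\Theta(\min\{n\epsilon^2,\epsilon/(KG)\})$, LoDAdaC is $\epsilon$-stationary after*
$$T=O\Big(\frac1{nK\epsilon^4}+\frac G{\epsilon^3}+\frac V{K\epsilon^2}\Big)\ \text{rounds}.$$

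Liu et al. state their rate without the restriction to these two cases. We impose it because private preconditioners can bias the limit when the objectives differ (Chen et al., 2023, Theorem 1). None of our other results needs it.

**Theorem 3.5.** *Let $W$ be symmetric and satisfy Assumption 2, with $P\lambda_n/\lambda_2\ge5$. Let $v$ be a unit eigenvector for $\lambda_2$ and put $\mu=\sqrt n\|v\|_\infty$. There are $c>0$, depending only on the fixed constants, and $\epsilon_0>0$, depending also on $W,d,k$, with the following property. Let $\epsilon\le\epsilon_0$. If a rule and parameters $\alpha,\gamma,T$ and $K\le e^{1/\epsilon}$ give an $\epsilon$-stationary run on every instance satisfying Assumptions 1 and 3, then*
$$\frac{Tk}{d}\ge\frac{c\,\lambda_n}{\mu\,\lambda_2\,\epsilon^3}.$$

**Linear speedup.** Take $\gamma=1/\theta$ and $V=O(1)$. In the two cases of Theorem 3.4, $TK=O(1/(n\epsilon^4))$ as long as
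$$K\cdot\frac dk=O\Big(\frac{1-\rho}{n\epsilon}\Big).$$
The corresponding condition of Liu et al. has $(1-\rho)^2$ in the numerator. In this range the two savings do multiply.

**The limit of communication reduction.** Rings, grids and tori with equal edge weights have an eigenvector with $\mu\le\sqrt2$. Suppose that $\lambda_n\ge\max\{1,5\lambda_2\}$, as holds for the usual weights on large such networks. The step $\gamma=1/(\theta\lambda_n)$ gives $G=\theta\lambda_n/\lambda_2$. By Theorems 3.4 and 3.5, the best volume attainable in the framework is
$$\Theta\Big(\frac{\lambda_n}{\lambda_2}\,\epsilon^{-3}\Big)\quad\text{as }\epsilon\to0,\text{ for every }k\in\{1,\dots,d\},$$
with constants independent of $k$ and $d$. Momentum SGD attains this with local training alone.

## 4 Numerical illustration

The numbers here are evaluations of the formulas above. Table 2 includes the four densities tested by Liu et al.

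| $k/d$ | 60% | 50% | 40% | 30% | 1% |
|---|---|---|---|---|---|
| $\theta$ | 1.82 | 2 | 2.62 | 3.41 | 100 |
| Top-$k$ is stable for $\gamma\lambda_n$ below | 1.10 | 1 | 0.764 | 0.586 | 0.02 |
| Definition 1.1 cannot certify $\gamma\lambda_n$ above | 0.450 | 0.343 | 0.254 | 0.178 | 0.005 |

*Table 2: Stability ranges for symmetric weights, rounded.*

Consider a ring of four agents with weights $1/3$ and density 50%. Here $\lambda_2=2/3$ and $\lambda_n=4/3$. The condition of Liu et al. allows $\gamma\le1/300$, where $\Gamma_k\ge450$. The optimal step is $\gamma=1/2$, where $\Gamma_k=3$. Stability ends at $\gamma=3/4$.

Divergence at $\gamma=1$ can be checked by hand. Take $d=2$ and $k=1$, and let neighbors hold opposite states $\pm(z,h)$. With no input, a round replaces $z$ by $z-\frac43h$ and then copies into $h$ the coordinate with the larger discrepancy:
$$\begin{array}{l}z=(-3,12)\\h=(9,12)\end{array}\ \longrightarrow\ \begin{array}{l}z=(-15,-4)\\h=(-15,12)\end{array}\ \longrightarrow\ \begin{array}{l}z=(5,-20)\\h=(-15,-20).\end{array}$$
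Every two rounds multiply the state by $-5/3$.

## 5 Conclusions and Discussions

In the worst case, Top-$k$ compression and local training use the same tolerance for infrequent communication, at an exchange rate of $d/k$. This fixes both the right consensus step and the point at which their combined saving stops.

The equality (5) concerns transmitted models and displacements with zero network average. General displacements and private models cost at most a constant factor more. The exact threshold remains open for $k\nmid d$ and for nonsymmetric weights. Our divergent instances are specially constructed, and typical data may tolerate larger steps. Finally, Theorem 3.5 concerns LoDAdaC and a criterion that includes consensus error. It does not cover methods with drift correction.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 3.1

Set $\Delta^r=0$ for $r\ge T$, and let all quantities with a negative time index be zero. For $x\in\mathbb R^d$, let $x^\downarrow$ list the magnitudes of its entries in nonincreasing order, followed by zeros. The rearrangement inequality $\langle x,y\rangle\le\langle x^\downarrow,y^\downarrow\rangle$ gives $\|x^\downarrow-y^\downarrow\|\le\|x-y\|$.

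Put $s^r=(e^{r-1}+\Delta^r)^\downarrow$ and $w^r=s^r-(e^{r-1})^\downarrow$. Then $w_i^r=0$ for $i>d$, and
$$\|w^r\|\le\|\Delta^r\|,\qquad\|q^r\|^2=\sum_{i\le k}(s_i^r)^2,\qquad(e^r)^\downarrow_i=s^r_{i+k}.$$
The sorted entries therefore move forward $k$ places per round:
$$s_i^r=s_{i+k}^{r-1}+w_i^r=\sum_{j\ge0}w_{i+jk}^{r-j}.\tag{6}$$
In particular, $e^r=0$ for large $r$. Since $q^r\perp e^r$, we have $\|e^{T-1}\|^2=\sum_{r\ge T}\|q^r\|^2$. The left side of (2) is thus $\sum_{r\ge0}\|q^r\|^2$.

*Proof of (2).* Define nonnegative numbers by
$$U^2=\sum_r\sum_{i>\ell}(w_i^r)^2,\quad Y^2=\sum_r\sum_{i\le\ell}(w_i^r)^2,\quad S^2=\sum_r\sum_{i=\ell+1}^{\ell+k}(s_i^r)^2,\quad R^2=\sum_r\sum_{i=k+1}^{k+\ell}(s_i^r)^2 .$$
For $\ell<i\le\ell+k$, the sum in (6) has at most $P$ nonzero terms. Each entry counted by $U$ occurs in exactly one of these sums. Cauchy–Schwarz gives $S^2\le PU^2$.

In each round, $R$ counts the $\ell$ smallest of the $k$ entries counted by $S$. Hence $R^2\le(\ell/k)S^2$. Using the first equality in (6) for $i\le\ell$,
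$$\sum_r\|q^r\|^2\le(R+Y)^2+(S^2-R^2)\le PU^2+2\sqrt{P\ell/k}\,UY+Y^2\le\theta(U^2+Y^2).$$
The last step holds because $\theta$ is the largest eigenvalue of this quadratic form. Since $U^2+Y^2\le\|\Delta\|_T^2$, (2) follows.

*Proof of (3).* The case $k=d$ is trivial. Otherwise put $\nu=\lceil d/k\rceil-1$. Partition the pairs $(r,i)$ with $k<i\le d$ into the diagonals along which (6) sums. On each diagonal, the values of $s$ are the partial sums of at most $\nu$ values of $w$. The $\nu\times\nu$ partial-sum matrix has spectral norm $1/(2\sin\frac\pi{4\nu+2})\le\nu\le\theta$. Summing over diagonals and using $\|e^r\|^2=\sum_{i>k}(s_i^r)^2$ proves (3).

*Optimality.* Let $w\in\mathbb R^d$ be nonnegative, with $s_i=\sum_{j\ge0}w_{i+jk}$ nonincreasing. Take $\Delta^0=s$. In each later round, add $w_i$ to the coordinate of rank $i$ in $e^{r-1}$. Then $s^r=s$ and $\|\Delta^r\|=\|w\|$ for all $r\ge1$.

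For (2), take $w_i=y\ge0$ for $i\le\ell$ and $w_i=x\ge0$ for $i>\ell$. Then
$$\|q^r\|^2=kP^2x^2+2\ell Pxy+\ell y^2,\qquad\|w\|^2=kPx^2+\ell y^2,$$
and the largest ratio is $\theta$. For (3) with $k\mid d$, make $w$ constant on consecutive groups of $k$ ranks. Set it to zero on the first group and to the positive top right singular vector of the partial-sum matrix on the others. In both cases, let $T\to\infty$. ∎

### A.2 Proof of Theorem 3.1

Run (1) for one more round with $D^T=0$. Put $E^r=Z^r-H^r$ and
$$\Delta^r=Z^r-Z^{r-1}=D^r-\gamma H^{r-1}A .$$
Then $\Delta^rJ=D^rJ$, and each column of $(\Delta,E)$ follows the recursion of Lemma 3.1. In that recursion,
$$2\langle e^{r-1},\Delta^r\rangle+\|\Delta^r\|^2=\|q^r\|^2+\|e^r\|^2-\|e^{r-1}\|^2 .$$
Below, sums run over $0\le r\le T$. Summing this identity and applying the lemma to each agent gives
$$\sum_r\big(2\langle E^{r-1},\Delta^r\rangle+\|\Delta^r\|^2\big)\le\theta\|\Delta\|_{T+1}^2,\qquad\|E\|_T\le\theta\|\Delta\|_{T+1}.\tag{7}$$

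Now telescope $\|Z_\perp^r\|^2$. Use $Z=H+E$, $\langle E_\perp,\Delta_\perp\rangle=\langle E,\Delta\rangle-\langle E,DJ\rangle$ and (7):
$$\begin{aligned}0\le\|Z_\perp^T\|^2&=\sum_r\big(2\langle Z_\perp^{r-1},\Delta_\perp^r\rangle+\|\Delta_\perp^r\|^2\big)\\&\le2\sum_r\langle H_\perp^{r-1},\Delta_\perp^r\rangle+\theta\|\Delta\|_{T+1}^2+2\theta\|\Delta\|_{T+1}\|DJ\|_T .\end{aligned}\tag{8}$$
Define
$$a=\|H_\perp\|_T,\qquad a'=\Big(\sum_r\|H_\perp^{r-1}+\theta\Delta_\perp^r\|^2\Big)^{1/2},\qquad b=\theta\|DJ\|_T .$$
The triangle inequality gives $\theta\|\Delta\|_{T+1}\le a+a'+b$. Multiply (8) by $\theta$ and add $a^2$ to both sides:
$$a^2\le a'^2+b^2+2b(a+a'+b).$$
Thus $(a-b)^2\le(a'+b)^2+3b^2\le(a'+2b)^2$, and so $a\le a'+3b$.

Let $M=I-J-\theta\gamma A$. Since $H_\perp^{r-1}+\theta\Delta_\perp^r=H_\perp^{r-1}M+\theta D_\perp^r$,
$$a\le a'+3b\le\|H_\perp M\|_T+\theta N\le\|M\|_2\,a+\theta N.\tag{9}$$
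This gives $a\le GN$ and then $a'+3b\le GN$. By (7), $\|Z_\perp\|_T\le2a+a'+b\le3GN$.

For LoDAdaC, $\|m_i^t\|\le B$. Hence both $\|D^r\|$ and $\|X^t-Z^r\|$, for $rK\le t<(r+1)K$, are at most $\alpha KB\sqrt{n/\delta}$. Also $N\le\sqrt{10}\|D\|_T$ and $3\sqrt{10}\,G+1\le11G$. The triangle inequality yields (4). ∎

### A.3 Proof of Theorem 3.4

We use the standard auxiliary sequence for momentum, as in Lemma A.3 of Liu et al. Let $y^t=\bar x^t+\frac{\beta_1}{1-\beta_1}(\bar x^t-\bar x^{t-1})$, with $\bar x^{-1}=\bar x^0$ and $\pi_i^{-1}=\pi_i^0$. Below, $C$ depends only on the fixed constants.

Communication preserves the average, so $\|y^t-\bar x^t\|\le C\alpha$ and
$$y^{t+1}-y^t=-\frac\alpha n\sum_i\pi_i^t\circ g_i^t+\frac{\alpha\beta_1}{n(1-\beta_1)}\sum_im_i^{t-1}\circ(\pi_i^{t-1}-\pi_i^t).$$
In either case of the theorem, $\frac1n\sum_i\pi_i^t\circ\nabla f_i(y^t)=\bar\pi^t\circ\nabla f(y^t)$. The entries of $\bar\pi^t$ lie between $(B_u+\delta)^{-1/2}$ and $\delta^{-1/2}$. Therefore
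$$y^{t+1}-y^t=-\alpha\big(\bar\pi^t\circ\nabla f(y^t)+b^t+w^t\big).$$
Here $w^t=\frac1n\sum_i\pi_i^t\circ(g_i^t-\nabla f_i(x_i^t))$ has conditional mean zero and conditional second moment at most $C/n$. The vector $b^t$ is determined by the past, and
$$\|b^t\|^2\le C\Big(\frac1n\|X_\perp^t\|^2+\alpha^2+\frac1n\sum_i\|\pi_i^t-\pi_i^{t-1}\|^2\Big).$$

For $\alpha$ below a fixed constant, smoothness and Young's inequality give
$$\mathbb E_tf(y^{t+1})\le f(y^t)-\frac{\alpha\|\nabla f(y^t)\|^2}{2\sqrt{B_u+\delta}}+C\alpha\|b^t\|^2+\frac{C\alpha^2}n .$$
Sum over $t$, use $\|\nabla f(y^t)-\nabla f(\bar x^t)\|\le C\alpha$, and apply (4):
$$\mathcal R\le C\Big(\frac1{\alpha TK}+\frac\alpha n+\alpha^2K^2G^2+\frac V{TK}\Big).$$
The stated choices of $\alpha$ and $T$ make this at most $\epsilon^2$. ∎

## B Proofs of the lower bounds

### B.1 An oscillating trajectory

Let $1\le p\le P$ be an integer and let $\zeta\ge1$ satisfy $(p-1)\zeta<p$. Fix $p$ disjoint blocks of $k$ coordinates, numbered $0,\dots,p-1$. The vectors below are constant on each block and zero elsewhere. Put
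$$\omega_s=(-1)^{\lfloor s/p\rfloor}\zeta^s,\qquad\kappa=\frac{1+\zeta^p}p .$$
Define $z^{-1}=0$, and define $z^r$ as follows.

- For $0\le r<p$, it equals $\omega_j$ on each block $j\le r$ and $1/2$ on each block $j>r$.
- For $r\ge p$, it equals $(1-(r-s)\kappa)\,\omega_s$ on block $s\bmod p$, for $r-p\le s<r$.

Let $h^{-1}=0$ and $h^r=h^{r-1}+\mathrm{Top}_k[z^r-h^{r-1}]$.

**Lemma B.1.** *In round $r$, Top-$k$ uniquely selects block $r\bmod p$ and sets $h^r=\omega_r$ on it. Moreover, $z^{r+1}=z^r-\kappa h^r$ for $r\ge p$.*

*Proof.* We use induction on $r$. For $r<p$, the discrepancy $z^r-h^{r-1}$ is $\omega_r\ge1$ on block $r$, and it is $0$ or $1/2$ elsewhere.

For $r\ge p$, the block sent $j$ rounds ago has a discrepancy of magnitude $\kappa j\zeta^{r-j}$. This is strictly increasing for $1\le j\le p$, because $(p-1)\zeta<p$. So the oldest block is sent, and its new value is $(1-p\kappa)\omega_{r-p}=\omega_r$. Subtracting the definitions of $z^{r+1}$ and $z^r$ block by block gives the last claim. ∎

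Let $v_n$ be a unit eigenvector of $A$ for $\lambda_n$, and let $\sigma>0$. Multiplying a vector by a nonzero scalar does not change a unique Top-$k$ selection. Therefore $Z^r=\sigma z^rv_n^\top$ and $H^r=\sigma h^rv_n^\top$ solve (1) with input
$$D^r=\sigma\,(z^r-z^{r-1}+\gamma\lambda_nh^{r-1})\,v_n^\top .$$
This input satisfies $D^r\mathbf 1=0$, and
$$D^r=(\gamma\lambda_n-\kappa)H^{r-1}\qquad\text{for }r>p.\tag{10}$$

**Lemma B.2.** *Suppose $P\gamma\lambda_n\ge2$, and put $\tau=\min\{P\gamma\lambda_n,5/2\}$. Then $p$ and $\zeta$ can be chosen as above with $\kappa=\gamma\lambda_n$ and $\zeta\ge(\tau-1)^{1/P}$.*

*Proof.* Let $p\le P$ be the least positive integer with $p\gamma\lambda_n\ge\tau$, and set $\zeta^p=p\gamma\lambda_n-1$. It remains to check $(p-1)\zeta<p$ for $p\ge2$. Minimality gives $(p-1)\gamma\lambda_n<5/2$, so
$$\zeta^p<\frac32+\frac5{2(p-1)}\le\frac52+\frac3{2(p-1)}\le\Big(1+\frac1{p-1}\Big)^p .$$
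The last step keeps three terms of the binomial expansion. ∎

### B.2 Proof of Theorem 3.2

The upper bound is Theorem 3.1 with $DJ=0$. For symmetric $W$,
$$1-\|I-J-P\gamma A\|_2=\min\{P\gamma\lambda_2,\ 2-P\gamma\lambda_n\},$$
so $G_P(\gamma)$ is the last expression in (5).

If $P\gamma\lambda_n\ge2$, apply Lemma B.2. By (10), the input vanishes after round $p$, while $\|H_\perp^r\|\ge\sigma$ for all $r\ge0$. Hence $\Gamma_k(\gamma)=\infty$.

If $P\gamma\lambda_n<2$, take $p=P$ and $\zeta=1$, so that $\kappa=2/P$. Then $\|H^r_\perp\|$ is constant for $r\ge p$. Letting $T\to\infty$ and using (10) gives $\Gamma_k(\gamma)\ge P/(2-P\gamma\lambda_n)$.

Next, let every $D^r$ have first row $v^\top$ and all other rows zero, where $v$ is a unit eigenvector for $\lambda_2$. Only one coordinate moves, so Top-$k$ is lossless and $H^r\to D^0/(\gamma\lambda_2)$. Thus $\Gamma_k(\gamma)\ge1/(\gamma\lambda_2)$.

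Finally, applying the resulting formula with $k=d$ gives $\Gamma_k(\gamma)=P\,\Gamma_d(P\gamma)$ when $d=Pk$. ∎

### B.3 Proof of Theorem 3.3

Take the trajectory given by Lemma B.2. Since $\gamma\lambda_n<2$, we have $p\ge2$ and $1<\zeta<2$. Put $\sigma=\sigma_0\alpha$, with $\sigma_0$ chosen below.

*Gradients that produce the trajectory.* Prescribe
$$m_i^t=-\frac1\alpha\sqrt{u_i^{t-1}+\delta}\circ D_i^r\quad\text{if }t=rK\text{ and }r\le p,$$
and $m_i^t=0$ otherwise. Set $\hat g_i^t=(m_i^t-\beta_1m_i^{t-1})/(1-\beta_1)$. This is a valid recursive definition for every rule, because $u_i^{t-1}$ depends only on earlier gradients.

These gradients produce the inputs $D^r$. They vanish outside the set of times $\mathcal T=\{rK,rK+1:0\le r\le p\}$. There is a constant $C_1$, depending only on $d$ and the fixed constants, such that for $t\in\mathcal T$,
$$\|\hat g_i^t\|\le C_1\sigma_0,\qquad\|x_i^t\|\le R_i:=C_1\sigma|(v_n)_i| .$$
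Throughout each round $r>p$, we have $X^t=Z^r$. Hence $\|x_i^t\|\ge\sigma|(v_n)_i|\zeta^r$ and $\|X_\perp^t\|\ge\sigma\zeta^r$.

*The instance.* Let $\psi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two, with $\|\nabla\psi\|\le2$. If $(v_n)_i=0$, set $F_i=0$. Otherwise set
$$F_i(x,\xi)=\psi(x/R_i)\,\langle\xi,x\rangle .$$
Under $\mathcal D_i$, let $\xi=0$ with probability $1-1/(2K)$. With the remaining probability, let $\xi=\pm\hat g_i^t$, with a uniform sign and a uniform $t\in\mathcal T$.

By symmetry, $f_i\equiv0$. Also $\|\nabla F_i\|\le5\|\xi\|$, so Assumption 3 holds with $\sigma_0=\min\{B,B_\infty\}/(5C_1)$.

*Divergence.* Choose $r_0>p+1$ with $\zeta^{r_0}>2C_1$. With probability at least
$$(4K|\mathcal T|)^{-n|\mathcal T|}\,2^{-nr_0},$$
every sample in the first $r_0$ rounds equals the prescribed gradient. From then on, the trajectory stays outside the supports of the functions $F_i(\cdot,\xi)$. All later stochastic gradients vanish, and the exponential growth continues forever. ∎

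We also need a quantitative form. On the event above, $\|X_\perp^1\|\ge\sigma/2$, because block $1$ has not yet been sent. Use this when $T\le p+1$, and use the last round when $T>p+1$. If $P\gamma\lambda_n\ge5/2$ and $TK\ge2$, then $\zeta\ge(3/2)^{1/P}$ and
$$\mathcal R\ge c_2\,\alpha^2K^{-C_2}\,\frac{(3/2)^{2T/P}}T.\tag{11}$$
The constants $c_2,C_2>0$ depend only on $n,d$ and the fixed constants.

### B.4 Proof of Theorem 3.5

Put $B_0=\min\{B,B_\infty\}$. We test the given parameters on three instances.

*A gentle slope.* Let every $f_i$ be the same function of the first coordinate. Its derivative is $-2\epsilon$ up to $F_0/(4\epsilon)$, then rises with slope $L$ to zero and stays there. Use exact gradients. For small $\epsilon$, this instance is admissible.

The average moves by at most $2\epsilon\alpha/\sqrt\delta$ per step, and $\mathcal R\ge4\epsilon^2$ unless it passes $F_0/(4\epsilon)$. Therefore
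$$TK\ge2,\qquad\alpha TK\ge\frac{F_0\sqrt\delta}{8\epsilon^2}.\tag{12}$$

*Persistent disagreement.* Let $f_i(x)=-B_0v_ix_1/\|v\|_\infty$, where $x_1$ is the first coordinate, again with exact gradients. Then $f\equiv0$ and Top-$k$ is lossless. Let $\chi^t$ be the first entry of $X^tv$, so that $\|X_\perp^t\|\ge|\chi^t|$.

Each communication multiplies $\chi$ by $1-\gamma\lambda_2$. Each local step increases it by at least
$$s=\frac{\alpha(1-\beta_1)B_0}{\|v\|_\infty\sqrt{B_u+\delta}} .$$
By (12), $sTK/\sqrt n\ge c_0/(\mu\epsilon^2)$, where $c_0>0$ depends only on the fixed constants.

Suppose first that $P\gamma\lambda_n<5/2$. Then $\gamma\lambda_2\le1/2$, and
$$\sum_{j=1}^r(1-\gamma\lambda_2)^j\ge\tfrac14\min\{r,1/(\gamma\lambda_2)\}.$$
Consequently $\chi^t\ge\frac s4\min\{t,K/(\gamma\lambda_2)\}$. At least half of the times $t<TK$ satisfy $t\ge TK/3$, so
$$\epsilon\ge\sqrt{\mathcal R}\ge\frac{c_0}{17\mu\epsilon^2}\min\Big\{1,\frac1{\gamma\lambda_2T}\Big\}.$$
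For small $\epsilon$, this forces
$$T\ge\frac{c_0}{17\mu\gamma\lambda_2\epsilon^3}\ge\frac{2c_0P\lambda_n}{85\mu\lambda_2\epsilon^3}.$$
Since $P\ge d/(2k)$, the claimed bound holds with $c=c_0/85$.

*Oscillation.* It remains to exclude $P\gamma\lambda_n\ge5/2$. In that case, the instance of Theorem 3.3, together with (11) and (12), gives
$$\frac{(3/2)^{2T/P}}{T^3}\le C_3\,\epsilon^6K^{C_2+2},\tag{13}$$
with $C_3$ depending only on $n,d$ and the fixed constants. The left side has a positive lower bound independent of $T$, so (13) fails for $K=1$ and small $\epsilon$.

If $K\ge2$, the first round of the second instance has $\chi^t\ge st$. Hence
$$\epsilon^2\ge\frac{s^2K^2}{8nT}\ge\frac{c_0^2}{8\mu^2T^3\epsilon^4},$$
so $T=\Omega(\epsilon^{-2})$. The left side of (13) is then $\exp(\Omega(\epsilon^{-2}))$, while the right side is at most $\exp(O(\epsilon^{-1}))$. This is a contradiction for small $\epsilon$. ∎

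## C Other compression operators

**Example C.1 (the contractive class).** The map $\mathcal Q[x]=(1+\eta)x$ is an $\eta$-compression operator. Use it in place of Top-$k$ in (1), with symmetric $W$. On the eigenspace of $\lambda_n$, the recursion has characteristic polynomial
$$(z-1)(z+\eta)+\gamma\lambda_n(1+\eta)z .$$
Its value at $z=-1$ is $2(1-\eta)-\gamma\lambda_n(1+\eta)$. It therefore has a root below $-1$ whenever $\gamma\lambda_n>2(1-\eta)/(1+\eta)$. For $\eta^2=1-k/d$, this is the bound in Table 1. It is smaller than $2k/d$ by the factor $(1+\eta)^2$, which tends to four as $k/d\to0$.

**Example C.2 (other selections of coordinates).** In Lemma 3.1, replace Top-$k$ by any method that sends $k$ coordinates per round, and take $\Delta^r=\mathbf 1$. The left side of (2) is a sum of squares of at most $kT+d$ numbers whose sum is $dT$. Its ratio to $\|\Delta\|_T^2$ is therefore at least $dT/(kT+d)$, which tends to $d/k$.

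For Random-$k$, the waiting times of a coordinate are geometric with mean $d/k$ and second moment $2(d/k)^2-d/k$. The expected ratio then tends to $2d/k-1$. Thus, when $k\mid d$ and $k<d$, Top-$k$ is an optimal selection for (2) and Random-$k$ is not, although the two have the same $\eta$.
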